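# The Distortion-Rate Function of Truncated Dithered Lattice Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice-based federated learning compresses model updates with a subtractively dithered quantizer whose codebook is the part of a lattice inside a ball. A recent scheme learns the lattice, charges it only for the points that actually fall in the ball, and permits overloading. We ask whether a well-chosen lattice can save bits by placing unusually few points in the ball, and what distortion the best one attains. We answer both questions at fixed rate $R$ as the dimension $L$ grows. First, every lattice with root mean square quantization error $\mu$ has at least $((1-o(1))\gamma/\mu)^L$ points in the centered ball of radius $\gamma\ge2\mu$. This is sharp, and it evaluates the scheme's design objective for all $R\ge1$. Second, for $R\ge3/2$, the least normalized distortion $D$ for a white Gaussian source, over all lattices and all amounts of overloading, satisfies $R=\frac12\log_2(1+1/D-D)$. As a consequence, the largest gain of a learned lattice over the best fixed one is exactly $(4^R+1)D$, which is $0.52$ dB at two bits per sample.

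## I. Introduction

Federated learning (FL) requires many users to send high-dimensional model updates to a server. Subtractive dithered quantization (SDQ) with a lattice is a convenient way to compress them [2]. As long as the quantizer is not overloaded, its error is independent of its input [3], [4].

Lang, Simhi, and Shlezinger [1] proposed OLALa, in which every user learns its own lattice. The codebook consists of the lattice points in a ball of radius $\gamma$, and the rate is determined by their number. In [1, Thm. III.3], the design of a non-overloaded quantizer is reduced to minimizing a function $\mathcal F(\mathbf A,R)$ of the lattice shape $\mathbf A$. This function is the second moment of the lattice divided by the squared radius that holds $2^{LR}$ of its points. Its minimum is not evaluated there. The experiments in [1] also favor some overloading, for which no analysis is given.

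The objective $\mathcal F$ rewards a small second moment, which is the classical criterion. It also rewards a lattice for having *fewer points in one particular ball than volume predicts*. An exponential shortfall would save a positive number of bits per sample. Shannon's converse does not immediately exclude this, because $\mathcal F$ is not the distortion of any given source. We therefore ask: **can a lattice save rate in this way, and what is the best distortion once overloading is allowed?**

The analyses known to us do not settle these questions. With entropy coding, SDQ of a Gaussian source needs rate $\frac12\log_2(1+1/D)$ in high dimension [3], [4], and pre- and post-filters bring it to the Shannon limit [5]. Fixed-rate truncated lattices were studied at high resolution in [6], [7], where volume stands in for the number of codewords. The standard lower bounds on that number for arbitrary lattices are van der Corput's theorem [8] and the covering radius bound [9, Lemma 3.3]. Both lose an exponential factor at every fixed rate. Sharp exponents are known for $\mathbb Z^L$ [10], [11], but they rest on concentration of the discrete Gaussian norm, which can fail for other lattices.

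We prove a sharp counting bound for all lattices. As in Blichfeldt's method [12], we generate lattice points as differences of vectors in a common coset. The difficulty is that the lengths of these differences might skip the radius $\gamma$. The new step is to show, from the analyticity of the heat flow on the torus, that they cannot. Combining the resulting bound with entropy and transport inequalities gives the distortion-rate function.

Section II sets up the model, and Section III states and discusses the results. Section IV evaluates the formulas, and Section V concludes. All proofs are in the Appendix.

Vectors are in boldface, $B_\gamma$ is the closed centered ball of radius $\gamma$, and $t_+=\max(t,0)$. The vector $\mathbf z_s\sim\mathcal N(\mathbf 0,\frac sL\mathbf I)$ has density $\varphi_s$ and is independent of everything else. Entropies are in nats. Every $o(1)$ refers to $L\to\infty$ with $R$ and the other named constants fixed, and is uniform over lattices, radii and inputs.

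## II. System Model and Preliminaries

### A. Truncated Dithered Lattice Quantizers

Let $\mathcal L\subset\mathbb R^L$ be a full-rank lattice with Voronoi cell $\mathcal P_0$, and let $\mathcal L_\gamma=\mathcal L\cap B_\gamma$.

**Definition II.1.** A *rate-$R$ design* is a pair $\mathcal Q=(\mathcal L,\gamma)$ with $|\mathcal L_\gamma|\le2^{LR}$. It reproduces $\mathbf x$ as $Q(\mathbf x+\mathbf d)-\mathbf d$, where $Q$ returns a nearest point of $\mathcal L_\gamma$. The dither $\mathbf d$ is uniform on $\mathcal P_0$ and independent of the input. The distortion at $\mathbf x$ is
$$D(\mathbf x)=D_{\mathcal Q}(\mathbf x)=\mathbb E_{\mathbf d}\,\mathrm{dist}(\mathbf x+\mathbf d,\mathcal L_\gamma)^2 .$$

This is the quantizer of [1], with no restriction on overloading. Rescaling the input, and undoing this at the server, amounts to using $c\mathcal Q=(c\mathcal L,c\gamma)$. A *source* is a random vector with $0<\mathbb E\|\mathbf x\|^2<\infty$. One example is a uniformly chosen sub-vector of a user's current update.

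We write
$$\delta=4^{-R},\qquad \mu^2=\mathbb E\|\mathbf d\|^2,\qquad r^2=\frac{L}{2\pi e}(\det\mathcal L)^{2/L}.$$
In this notation, the objective $\mathcal F$ of [1] is $\mu^2/(L\gamma^2)$. The volume prediction for the codebook size is $\mathrm{vol}(B_\gamma)/\det\mathcal L=((1+o(1))\gamma/r)^L$.

### B. Entropy and Transport

The entropy power is $N(\mathbf x)=\frac L{2\pi e}e^{2h(\mathbf x)/L}$, taken to be zero if $\mathbf x$ has no density. It satisfies $N(\mathbf x)\le\mathbb E\|\mathbf x\|^2$, so $r^2=N(\mathbf d)\le\mu^2$. For independent vectors, the entropy power inequality (EPI) states that $N(\mathbf x+\mathbf y)\ge N(\mathbf x)+N(\mathbf y)$ [14]. The relative entropy from a Gaussian is
$$\mathrm{KL}(\mathbf x\|\mathbf z_s)=\frac L2\Big(\ln\frac s{N(\mathbf x)}+\frac{\mathbb E\|\mathbf x\|^2}s-1\Big).\tag{1}$$
Talagrand's inequality [15] bounds the quadratic Wasserstein distance:
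$$W_2^2(\mathbf x,\mathbf z_s)\le\frac{2s}L\,\mathrm{KL}(\mathbf x\|\mathbf z_s).\tag{2}$$

## III. Limits of Truncated Lattice Quantization

### A. Codebook Size

Our first result limits how far any lattice can fall below the volume prediction.

**Theorem III.1 (Counting bound).** *Fix $c>\sqrt2$. For every lattice and every $\gamma\ge c\mu$,*
$$|\mathcal L_\gamma|^{1/L}\ge(1-o(1))\,\frac\gamma r\Big(1-\frac{2(\mu^2-r^2)}{\gamma^2}\Big).\tag{3}$$
*In particular, $|\mathcal L_\gamma|^{1/L}\ge(1-o(1))\gamma/\mu$ whenever $\gamma\ge2\mu$.*

*Proof:* See Appendices A and B.

In place of the last factor of (3), van der Corput's theorem gives $1/2$. The covering bound gives $1-\rho/\gamma$, where $\rho\ge\mu$ is the covering radius. For $\gamma\ge2\mu$, the factor in (3) exceeds both. For good quantizers, where $\mu/r\to1$, it tends to one, so the volume prediction is a lower bound in the exponent. For other lattices, the second statement shows that any saving in codewords is offset by a larger second moment.

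### B. Distortion for Arbitrary Inputs

The counting bound yields a converse that holds even if the lattice is chosen after seeing the input.

**Theorem III.2 (Converse).** *Let $R\ge1$. Every rate-$R$ design satisfies*
$$\mu^2\ge(1-o(1))\,4^{-R}\gamma^2,\tag{4}$$
*and, for every $\mathbf x\in\mathbb R^L$,*
$$D(\mathbf x)\ge\mu^2+(\|\mathbf x\|-\gamma)_+^2\ge(1-o(1))\frac{\|\mathbf x\|^2}{4^R+1}.\tag{5}$$

*Proof:* See Appendix B.

For the matching construction, define the overload profile
$$\bar D(t)=\delta+\big(\sqrt{t^2+\delta}-\sqrt{1-\delta}\big)_+^2 .$$

**Theorem III.3 (Achievability).** *For every $R>0$ there are rate-$R$ designs with $\gamma=1$ and $\mu^2\le\delta+o(1)$ such that*
$$D(\mathbf x)\le(1+o(1))\,\bar D(\|\mathbf x\|)\quad\text{for all }\mathbf x\in\mathbb R^L.\tag{6}$$
*Moreover, for each $\mathbf x\ne\mathbf0$, a rotated and scaled copy has $D(\mathbf x)\le(1+o(1))\|\mathbf x\|^2/(4^R+1)$.*

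*Proof:* See Appendix C.

Hence (4) and (5) are both sharp. In particular, for $R\ge1$ the optimal value of the design objective of [1] is
$$\inf\mathcal F=(1+o(1))\,4^{-R}/L .$$

### C. The Distortion-Rate Function

Let $D^*=D^*(R)$ be the positive solution of $R=\frac12\log_2(1+1/D-D)$, namely
$$D^*=\frac{2}{4^R-1+\sqrt{(4^R-1)^2+4}} .$$

**Theorem III.4 (Distortion-rate function).** *Let $R\ge3/2$. Every rate-$R$ design and every source satisfy*
$$\mathbb E\,D(\mathbf x)\ge(1-o(1))\,D^*N(\mathbf x).$$
*For the white Gaussian source, $\inf_{\mathcal Q}\mathbb E\,D_{\mathcal Q}(\mathbf z_1)\to D^*$, where the infimum is over rate-$R$ designs.*

*Proof:* See Appendix D.

The profile $\bar D$ is flat for $t^2\le1-2\delta$. Keeping the Gaussian input in this range gives at best $\bar D(t)/t^2=1/(4^R-2)$. The optimal scale lies strictly beyond it, in line with the observation in [1] that some overloading helps. The value $D^*$ lies strictly between the Shannon limit $4^{-R}$ and the distortion $1/(4^R-1)$ of unfiltered entropy-coded SDQ.

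### D. The Gain of Lattice Learning

We compare a fixed lattice, of which only the scale is adapted to the source, with a fully learned one. Taking the infima over rate-$R$ designs and the supremum over sources, set
$$\mathrm{Gain}_L(R)=\inf_{\mathcal Q}\ \sup_{\mathbf x}\ \frac{\inf_{c>0}\mathbb E\,D_{c\mathcal Q}(\mathbf x)}{\inf_{\mathcal Q'}\mathbb E\,D_{\mathcal Q'}(\mathbf x)} .$$

**Corollary III.5.** *For $R\ge3/2$, $\ \lim_{L\to\infty}\mathrm{Gain}_L(R)=(4^R+1)D^*>1$.*

*Proof:* See Appendix E.

At a fixed rate, therefore, no single lattice is asymptotically optimal for all sources. The advantage of learning is nevertheless bounded by an explicit constant, however heterogeneous the users are.

### E. Discussion

Our thresholds cover all the rates used in [1], but we do not settle lower rates. Removing the thresholds entirely is tied to classical packing problems.

**Proposition III.6.** *If the largest density of a lattice sphere packing is $2^{-L+o(L)}$, then Theorems III.2 and III.4 hold for every $R>0$. In the other direction, if (4) holds for every $R>0$, then the ratio of covering radius to packing radius of every lattice is at least $2-o(1)$.*

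*Proof:* See Appendix F.

A counterexample at any rate would thus improve the Minkowski–Hlawka bound exponentially. A proof at all rates would show that Butler's bound $2+o(1)$ on the best such ratio [16] is tight. To our knowledge, both questions are open.

The results are asymptotic in $L$, and the proof gives no rate of convergence. They concern mean squared error, and make no prediction about test accuracy or about the dimension $L=2$ used in the experiments of [1].

## IV. Numerical Evaluation

Table I evaluates the limiting formulas for inputs of unit energy. No simulation is involved.

**Table I.** Optimal distortion and maximal learning gain as $L\to\infty$.

| $R$ | Lattice fitted to one input, $1/(4^R+1)$ | Shannon limit, $4^{-R}$ | Gaussian source, $D^*$ | Gain (dB) |
|---|---|---|---|---|
| 1.5 | 0.11111 | 0.12500 | 0.14005 | 1.01 |
| 2 | 0.05882 | 0.06250 | 0.06637 | 0.52 |
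| 2.5 | 0.03030 | 0.03125 | 0.03222 | 0.27 |
| 3 | 0.01538 | 0.01563 | 0.01587 | 0.13 |
| 3.5 | 0.00775 | 0.00781 | 0.00787 | 0.07 |

The gain equals $1+2\cdot4^{-R}+O(16^{-R})$. In decibels, it roughly halves with each additional half bit.

## V. Conclusions

From one bit per sample upward, no high-dimensional lattice improves the finite-rate objective of [1], to leading order, by having few points in the truncation ball. From $3/2$ bits upward, the same counting method gives the Gaussian distortion-rate function of truncated SDQ with overloading. It also gives the exact worst-case value of learning the lattice. The remaining rates are open.

## Appendix

### A. Two Counting Lemmas

Let $\mathbb T=\mathbb R^L/\mathcal L$. We call a random vector, or its density $f$, *$C$-flat* if
$$\det\mathcal L\sum_{\boldsymbol\lambda\in\mathcal L}f(\mathbf x+\boldsymbol\lambda)\le C\quad\text{a.e.}$$
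A vector whose coset is uniform on $\mathbb T$ is $1$-flat. Adding an independent vector preserves $C$-flatness. Conditioning on an event of probability $p$ gives a $(C/p)$-flat vector. We write $\check f(\mathbf x)=f(-\mathbf x)$.

**Lemma 1 (No radius is skipped).** *Fix $C\ge1$ and $\epsilon\in(0,1/5)$. There is $c_0>0$ such that the following holds for all large $L$. For every lattice and every $C$-flat density $f$ supported in $\{\|\mathbf x\|^2\le(1-5\epsilon)/2\}$, some $T\in(0,2)$ satisfies*
$$\det\mathcal L\sum_{\boldsymbol\lambda\in\mathcal L:\ 1-4\epsilon\le\|\boldsymbol\lambda\|^2\le1}(f*\check f*\varphi_T)(\boldsymbol\lambda)\ge c_0 .$$

*Proof:* For a coset $u\in\mathbb T$, let $\nu_u$ be the measure giving mass $f(\mathbf x)\det\mathcal L$ to each $\mathbf x\in u$. Its total mass is at most $C$, and its average over uniform $u$ has density $f$. With $u$ uniform and $\mathbf w=\mathbf z_T$, define a measure $M_T$ on triples by
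$$M_T[g]=\mathbb E\iint g(\mathbf x,\mathbf x',\mathbf w)\,\nu_u(d\mathbf x)\,\nu_{u+\mathbf w}(d\mathbf x').$$
Its total mass is at most $C$. The vector $\boldsymbol\lambda=\mathbf x+\mathbf w-\mathbf x'$ lies in $\mathcal L$, and each of its values has mass $\det\mathcal L\cdot(f*\check f*\varphi_T)(\boldsymbol\lambda)$. Put $v=\|\mathbf x-\mathbf x'\|^2\in[0,2]$.

*Step 1: the moments of $v$ are analytic in $T$.* Let $F,G$ be square-integrable functions from $\mathbb T$ to a Euclidean space. Expanding over the dual lattice gives
$$\mathbb E\langle F(u),G(u+\mathbf w)\rangle=\sum_{\mathbf k\in\mathcal L^*}e^{-2\pi^2T\|\mathbf k\|^2/L}\langle\hat F(\mathbf k),\hat G(\mathbf k)\rangle,\tag{7}$$
with Hermitian inner products on the right. This series is holomorphic on $\mathrm{Re}\,T>0$ and is bounded there by $\|F\|_2\|G\|_2$.

We have $v=\langle\Phi(\mathbf x),\Psi(\mathbf x')\rangle$, where
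$$\Phi(\mathbf x)=(\|\mathbf x\|^2,1,\sqrt2\,\mathbf x),\qquad\Psi(\mathbf x)=(1,\|\mathbf x\|^2,-\sqrt2\,\mathbf x).$$
Both vectors have norm $1+\|\mathbf x\|^2\le3/2$. Take $F(u)=\int\Phi^{\otimes j}d\nu_u$ and $G(u)=\int\Psi^{\otimes j}d\nu_u$ in (7). Then $M_T[v^j]$ extends holomorphically to $\mathrm{Re}\,T>0$, with the dimension-free bound
$$|M_T[v^j]|\le C^2(9/4)^j.\tag{8}$$

For real $T>0$ and $F=G$, every term of (7) is nonnegative. Taking $F(u)=\int1\,d\nu_u$ and keeping the term $\mathbf k=\mathbf 0$ gives $M_T[1]\ge1$. Taking $F(u)=\int\mathbf x\,d\nu_u$ gives $M_T[\langle\mathbf x,\mathbf x'\rangle]\ge0$. Hence $M_T[v]\le(1-5\epsilon)M_T[1]$, and Markov's inequality yields
$$M_T\{v\le1-4\epsilon\}\ge\epsilon.\tag{9}$$

*Step 2: $T+v$ visits $I=(1-3\epsilon,1-\epsilon)$.* We claim that $\sup_{0<T<2}M_T\{T+v\in I\}$ is bounded below by a positive constant depending only on $C$ and $\epsilon$. Suppose instead that it tends to zero along a sequence of triples $(L,\mathcal L,f)$.

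Consider the Bernstein polynomials
$$\chi_n(y)=\sum_{i\le n(1-2\epsilon)/4}\binom ni\Big(\frac y4\Big)^i\Big(1-\frac y4\Big)^{n-i}.$$
On $[0,4]$ they take values in $[0,1]$. Let $q=e^{-\epsilon^2/8}$. By Hoeffding's inequality, $\chi_n\ge1-q^n$ on $[0,1-3\epsilon]$ and $\chi_n\le q^n$ on $[1-\epsilon,4]$.

Expand $\chi_n(T+v)$ in monomials and apply (8). It follows that $M_T[\chi_n(T+v)]$ is holomorphic on the disc $\Omega=\{|T-1|<1\}$, where it is bounded by
$$C^2\big(1+\tfrac12(2+\tfrac94)\big)^n\le C^24^n.$$
By Montel's theorem and a diagonal argument, we may pass to a subsequence along which these functions converge for every $n$. The limits $H_n$ are holomorphic on $\Omega$. Since the mass of $\{T+v\in I\}$ vanishes in the limit,
$$|H_{n+1}-H_n|\le2Cq^n\ \text{ on }(0,2),\qquad|H_{n+1}-H_n|\le C^24^{n+2}\ \text{ on }\Omega .$$

We now argue as in Bernstein's theorem on separate analyticity. Let $\omega(T)$ be the harmonic measure of the diameter $(0,2)$ in the half-disc containing $T$. The two-constants theorem [17] gives
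$$|H_{n+1}(T)-H_n(T)|\le(2Cq^n)^{\omega(T)}(C^24^{n+2})^{1-\omega(T)}.$$
Since $\omega\to1$ at every point of $(0,2)$, the functions $H_n$ converge geometrically in a complex neighborhood of each such point. Their limit $H$ is therefore real-analytic on $(0,2)$.

For $T\in(1,2)$ we have $0\le H_n(T)\le Cq^n$, so $H$ vanishes there, and hence on all of $(0,2)$. But (9) gives $H_n(\epsilon)\ge\epsilon(1-q^n)$. This contradiction proves the claim.

*Step 3: from $T+v$ to $\|\boldsymbol\lambda\|^2$.* We have
$$\|\boldsymbol\lambda\|^2-(T+v)=(\|\mathbf w\|^2-T)+2\langle\mathbf w,\mathbf x\rangle-2\langle\mathbf w,\mathbf x'\rangle .$$
Each of $u$ and $u+\mathbf w$ is uniform and independent of $\mathbf w$. So the $M_T$-marginals of $(\mathbf x,\mathbf w)$ and of $(\mathbf x',\mathbf w)$ have densities at most $Cf\otimes\varphi_T$. Each term on the right thus has second moment $O(C/L)$. By Chebyshev's inequality, the right side exceeds $\epsilon$ in absolute value only on a set of mass $o(1)$. Together with Step 2, this proves the lemma. ∎

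**Lemma 2.** *Fix $C\ge1$ and $\beta\in(0,1)$. Let $\boldsymbol\xi$ be $C$-flat with $\|\boldsymbol\xi\|^2\le a$ almost surely. Suppose that $\tau,s>0$ and $K\le C$ satisfy*
$$2(a+\tau)\le(1-\beta)\gamma^2,\qquad\mathrm{KL}(\boldsymbol\xi+\mathbf z_\tau\|\mathbf z_s)\le LK .$$
*Then $|\mathcal L_\gamma|^{1/L}\ge(1-o(1))\,e^{-2K}\gamma/r$.*

*Proof:* Scale so that $\gamma=1$, and fix $\epsilon<\beta/10$. Let $g$ be the density of $\boldsymbol\xi+\mathbf z_\tau$, and let
$$A=\big\{\mathbf x:\ \|\mathbf x\|^2\le(1-5\epsilon)/2,\ \ g(\mathbf x)\le e^{L(K+\epsilon)}\varphi_s(\mathbf x)\big\}.$$
Under $g$, the first condition fails with probability $o(1)$, by Chebyshev's inequality. The negative part of $\ln(g/\varphi_s)$ has mean at most $1$. By Markov's inequality, the second condition therefore fails with probability at most
$$\frac{LK+1}{L(K+\epsilon)}\le\frac C{C+\epsilon}+o(1).$$
Thus $\int_Ag\ge\eta:=\epsilon/(2C+2\epsilon)$ for large $L$.

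The normalized restriction $f$ of $g$ to $A$ is $(C/\eta)$-flat and satisfies
$$f*\check f*\varphi_T\le\eta^{-2}e^{2L(K+\epsilon)}\varphi_{2s+T}.$$
Maximizing over the variance shows that $\det\mathcal L\cdot\varphi_t(\boldsymbol\lambda)\le(r/\|\boldsymbol\lambda\|)^L$ for all $t>0$. Lemma 1 now gives
$$c_0\le|\mathcal L_1|\,\eta^{-2}e^{2L(K+\epsilon)}\,r^L(1-4\epsilon)^{-L/2}.$$
Take $L$th roots, let $L\to\infty$, and then let $\epsilon\to0$. ∎

### B. Proofs of Theorems III.1 and III.2

*Theorem III.1.* Scale so that $\gamma=1$, and fix a small $\epsilon>0$. Let $\boldsymbol\xi$ be $\mathbf d$ conditioned on $\|\mathbf d\|^2\le a:=(1+\epsilon)\mu^2$. This event has probability $p\ge\epsilon/(1+\epsilon)$. Hence $\boldsymbol\xi$ is $(1/p)$-flat, and $N(\boldsymbol\xi)=p^{2/L}r^2$.

Set $s=(1-\epsilon)/2$ and $\tau=s-a$. Since $\mu^2\le1/c^2<1/2$, the number $\tau$ is bounded away from zero when $\epsilon$ is small. By (1) and the EPI, Lemma 2 applies with $\beta=\epsilon$ and
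$$e^{-2K}=\frac{N(\boldsymbol\xi)+\tau}s=1-\frac{a-N(\boldsymbol\xi)}s=1-2(\mu^2-r^2)-O(\epsilon)-o(1).$$
The main term is at least $1-2/c^2>0$, so letting $\epsilon\to0$ proves (3). If $\gamma\ge2\mu$, the last factor of (3) is at least $(\mu^2+r^2)/(2\mu^2)\ge r/\mu$. This gives the second statement. ∎

*Theorem III.2.* If $\gamma<2\mu$, then (4) holds because $R\ge1$. Otherwise it follows from Theorem III.1.

For (5), fix $\mathbf x$ and let $\mathbf e=\mathbf x+\mathbf d-Q(\mathbf x+\mathbf d)$. The coset of $\mathbf e$ is uniform on $\mathbb T$, and so is that of $\mathbf e-\mathbb E\mathbf e$. Therefore
$$\mathbb E\|\mathbf e-\mathbb E\mathbf e\|^2\ge\mathbb E\,\mathrm{dist}(\mathbf e-\mathbb E\mathbf e,\mathcal L)^2=\mu^2.$$
Since $\mathbb E\mathbf d=\mathbf 0$, the point $\mathbf x-\mathbb E\mathbf e=\mathbb EQ(\mathbf x+\mathbf d)$ lies in $B_\gamma$. Thus $\|\mathbb E\mathbf e\|\ge(\|\mathbf x\|-\gamma)_+$, which proves the first inequality. The second follows from (4) and
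$$\min_\gamma\big[\delta\gamma^2+(t-\gamma)_+^2\big]=\frac{\delta t^2}{1+\delta}.\qquad∎$$

### C. Proof of Theorem III.3

We use the following case of a theorem of Ordentlich, Regev, and Weiss [9, Thm. 1.2]. Let $\mathcal K$ be a convex body of volume at least $L^4$, and draw a lattice of unit covolume from the Haar–Siegel measure. With probability $1-o(1)$, *every* translate of $\mathcal K$ contains between $\frac12\mathrm{vol}\,\mathcal K$ and $\frac32\mathrm{vol}\,\mathcal K$ lattice points.

Choose a lattice with this property for the four balls of volumes $L^4$, $8L^4$, $2^{LR}/8$ and $2^{LR}/2$. Scale it so that the last ball has radius $1$. Then $|\mathcal L_1|\le2^{LR}$. Comparing the counts in the last two balls gives a codeword $\boldsymbol\lambda_0$ with $\|\boldsymbol\lambda_0\|\ge4^{-1/L}$. The radii $\rho_1<\rho_2$ of the first two balls both tend to $\sqrt\delta$. Since $\mathcal P_0\subset B_{\rho_2}$, we have $\mu\le\rho_2$.

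Let $\alpha=(\rho_2^2-\rho_1^2)^{1/2}=o(1)$. Fix a center $\mathbf c$ and a unit vector $\mathbf u$. Each of the two caps of $\mathbf c+B_{\rho_2}$ on which $|\langle\cdot-\mathbf c,\mathbf u\rangle|\ge\alpha$ lies in a ball of radius $\rho_1$. The caps thus hold at most $3L^4$ lattice points, while the whole ball holds at least $4L^4$. So some $\boldsymbol\lambda\in\mathcal L$ satisfies
$$\|\boldsymbol\lambda-\mathbf c\|\le\rho_2,\qquad|\langle\boldsymbol\lambda-\mathbf c,\mathbf u\rangle|\le\alpha .$$
Given $\mathbf y=\|\mathbf y\|\mathbf u$, take $\mathbf c=\min(\|\mathbf y\|,b)\,\mathbf u$ with $b=(1-\rho_2^2)^{1/2}-\alpha$. Then $\|\boldsymbol\lambda\|^2\le(b+\alpha)^2+\rho_2^2=1$, so
$$\mathrm{dist}(\mathbf y,\mathcal L_1)^2\le\rho_2^2+\big((\|\mathbf y\|-b)_++\alpha\big)^2.\tag{10}$$

Now write the input as $\mathbf x=\|\mathbf x\|\mathbf u'$ with $\mathbf u'$ a unit vector. Then
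$$\|\mathbf x+\mathbf d\|\le(\|\mathbf x\|^2+\rho_2^2)^{1/2}+|\langle\mathbf d,\mathbf u'\rangle|.$$
Enclosing caps in balls again gives $\Pr(|\langle\mathbf d,\mathbf u'\rangle|\ge t\rho_2)\le16L^4(1-t^2)^{L/2}$ for $0<t<1$. Hence $\mathbb E\langle\mathbf d,\mathbf u'\rangle^2=o(1)$. By (10) and Minkowski's inequality, $\sqrt{D(\mathbf x)}\le\sqrt{\bar D(\|\mathbf x\|)}+o(1)$ uniformly in $\mathbf x$. Since $\bar D\ge\delta$, this proves (6).

Finally, at $\mathbf x=(1+\delta)\boldsymbol\lambda_0$ we have
$$D(\mathbf x)\le\mathbb E\|\delta\boldsymbol\lambda_0+\mathbf d\|^2\le\delta^2+\delta+o(1)=(1+o(1))\frac{\|\mathbf x\|^2}{4^R+1}.$$
A rotation and a scaling move this point to any nonzero input. ∎

### D. Proof of Theorem III.4

Set $\kappa=\delta D^*$ and $\theta=\kappa/(1+\kappa)$. The defining equation $\delta D^{*2}+(1-\delta)D^*=\delta$ gives
$$D^*=\theta+(1-\theta)\delta,\qquad0<D^*-\delta\le\kappa .$$
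For $R\ge3/2$ we also have $\delta\le1/8$, $D^*\le1/7$ and $\kappa\le1/56$.

*Achievability.* For $t^2\ge1-2\delta$, expanding the square verifies that
$$\bar D(t)-D^*t^2=\frac{\big(\sqrt{(1-\delta)(t^2+\delta)}-1-\kappa\big)^2}{1+\kappa}.\tag{11}$$
The right side vanishes at some $t_0>0$ with $t_0^2>1-2\delta$. Scale the design of Theorem III.3 by $1/t_0$. Since $\|\mathbf z_1\|\to1$ in $L^2$, its distortion on $\mathbf z_1$ is at most $\bar D(t_0)/t_0^2+o(1)=D^*+o(1)$.

*Converse.* We may assume that $N(\mathbf x)=1$, by scaling, and that $\mathsf D:=\mathbb ED(\mathbf x)\le D^*$. By Theorem III.2, $\gamma$ is then bounded. Put
$$\mathbf y=\mathbf x+\mathbf d,\qquad\boldsymbol\lambda=Q(\mathbf y),\qquad\mathbf e=\mathbf y-\boldsymbol\lambda .$$
The error $\mathbf e$ is $1$-flat, and $\mathbb E\|\mathbf e\|^2=\mathsf D$.

*Step 1: an entropy bound with explicit slack.* Let $N_1=N(\mathbf y)$ and $N_2=\frac L{2\pi e}e^{2h(\mathbf y|\boldsymbol\lambda)/L}$. The EPI gives $N_1\ge1+r^2$. Since $\boldsymbol\lambda$ takes at most $2^{LR}$ values, $N_2\ge\delta N_1$. For every $k>0$,
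$$\|\mathbf e\|^2=\frac k{1+k}\|\mathbf y\|^2+\frac1{1+k}\|\mathbf y-(1+k)\boldsymbol\lambda\|^2-k\|\boldsymbol\lambda\|^2.\tag{12}$$
The first two squared norms on the right have means at least $N_1$ and $N_2$, respectively.

Taking $k=1/6$ gives $\mathsf D\ge\frac17+\frac67\delta-\frac16\gamma^2$. Consequently,
$$\gamma^2\ge6\Big(\frac{1-\delta}7-\kappa\Big)\ge\frac9{14}.\tag{13}$$

Next take $k=\kappa$. Write $\boldsymbol\lambda'=(1+\kappa)\boldsymbol\lambda$ and $\mathbf n=\mathbf y-\boldsymbol\lambda'$, and define the nonnegative quantities
$$\epsilon_1=\mathbb E\|\mathbf y\|^2-N_1,\qquad\epsilon_2=\mathbb E\|\mathbf n\|^2-N_2,\qquad S=\theta\epsilon_1+(1-\theta)\epsilon_2 .$$
Then (12) gives $\mathsf D\ge D^*(1+r^2)+S-\kappa\gamma^2$, that is,
$$\mathsf D\ge D^*+S-D^*(\delta\gamma^2-r^2).\tag{14}$$
The last term is the possible benefit of a shortfall of codewords. We show that the slack $S$ outweighs it.

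*Step 2: small slack makes $\mathbf e$ nearly Gaussian.* By (1) and (2), $W_2^2(\mathbf y,\mathbf z_{N_1})\le\epsilon_1$. Now apply (1) and (2) to $\mathbf n$ conditionally on each value of $\boldsymbol\lambda$, with $s=N_2$, and average. This gives a vector $\mathbf g$, distributed as $\mathbf z_{N_2}$ and independent of $\boldsymbol\lambda$, with $\mathbb E\|\mathbf n-\mathbf g\|^2\le\epsilon_2$. Hence
$$W_2(\boldsymbol\lambda'+\mathbf g,\mathbf z_{N_1})\le\sqrt{\epsilon_1}+\sqrt{\epsilon_2}.$$

We have $\mathbf e=\theta\boldsymbol\lambda'+\mathbf n$. Moreover, $\theta\boldsymbol\lambda'+\mathbf g$ has the same law as $\theta(\boldsymbol\lambda'+\mathbf g)+\mathbf z_{(1-\theta^2)N_2}$. With $s=\theta^2N_1+(1-\theta^2)N_2$, it follows that
$$w:=W_2(\mathbf e,\mathbf z_s)\le\theta\sqrt{\epsilon_1}+(1+\theta)\sqrt{\epsilon_2}.$$
By the Cauchy–Schwarz inequality,
$$w^2\le\Big(\theta+\frac{(1+\theta)^2}{1-\theta}\Big)S=(1+4\kappa)S.\tag{15}$$

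*Step 3: a nearly Gaussian error limits the shortfall.* By (13) and Markov's inequality, the event $\mathcal A=\{\|\mathbf e\|^2\le\gamma^2/3\}$ has probability at least $1/3$. Let $\boldsymbol\xi$ be $\mathbf e$ conditioned on $\mathcal A$, so that $\boldsymbol\xi$ is $3$-flat. Let $\tau=\gamma^2/8$.

We use the standard conversion of $W_2$ into relative entropy by Gaussian smoothing (cf. [18]). Couple $\mathbf e$ with a copy $\mathbf g'$ of $\mathbf z_s$ so that $\mathbb E\|\mathbf e-\mathbf g'\|^2=w^2$. Compare the law of $(\mathbf g',\ \mathbf e-\mathbf g'+\mathbf z_\tau)$ given $\mathcal A$ with $\varphi_s\otimes\varphi_\tau$. By the chain rule and convexity, their relative entropy is at most
$$\ln3+\frac L{2\tau}\,\mathbb E\big[\|\mathbf e-\mathbf g'\|^2\,\big|\,\mathcal A\big].$$
Adding the two components and applying data processing gives
$$\mathrm{KL}(\boldsymbol\xi+\mathbf z_\tau\|\mathbf z_{s+\tau})\le LK,\qquad K=\frac{12w^2}{\gamma^2}+\frac{\ln3}L .$$

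By (14) and $\mathsf D\le D^*$, we have $S\le\kappa\gamma^2$, so (15) gives $K\le3$. Also, $2(\gamma^2/3+\tau)=\frac{11}{12}\gamma^2$. Lemma 2 therefore applies, and together with $|\mathcal L_\gamma|\le2^{LR}$ it gives
$$r^2\ge(1-o(1))\,\delta\gamma^2e^{-4K}\ge\delta\gamma^2-48\delta w^2-o(1).$$
By (15),
$$D^*(\delta\gamma^2-r^2)\le48\kappa(1+4\kappa)S+o(1)\le\tfrac{45}{49}S+o(1).$$
Substituting into (14) yields $\mathsf D\ge D^*-o(1)$. ∎

### E. Proof of Corollary III.5

Let $g=(4^R+1)D^*=(1+\delta)D^*/\delta$. Since $D^*>\delta$, we have $g>1$.

*Upper bound.* Put $c=(1+\delta)/t_0$. We claim that
$$c^2\bar D(t/c)\le g\big(\delta+(t-1)_+^2\big)\quad\text{for all }t\ge0.\tag{16}$$
By (11), both sides have value $D^*(1+\delta)^2$ and derivative $2D^*(1+\delta)$ at $t=1+\delta$. The function $\bar D$ is $C^1$, with piecewise second derivative at most $2$. So the right side minus the left side is convex on $[1,\infty)$, and (16) holds there. For $t<1$ it follows because $\bar D$ is nondecreasing.

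Given a competing design of radius $\gamma'$, scale the design of Theorem III.3 by $c\gamma'$. By (4)–(6) and (16), its distortion is at most $g+o(1)$ times that of the competitor, at every input.

*Lower bound.* Fix any rate-$R$ design, normalized to $\gamma=1$, and a small $\epsilon>0$. The function $\sqrt D$ is $1$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{Var}\sqrt{D(t\mathbf z_1)}\le t^2/L$. Theorem III.4 gives $\mathbb ED(t\mathbf z_1)\ge(1-o(1))D^*t^2$.

For large $L$, there is therefore a point $\mathbf x$ with $|\|\mathbf x\|-1|\le\epsilon$ such that $\sqrt{D(t\mathbf x)}\ge t(\sqrt{D^*}-\epsilon)$ for all $t$ in a finite $\epsilon$-net of $[1/2,2]$. By the Lipschitz property,
$$D(t\mathbf x)/\|t\mathbf x\|^2\ge D^*-O(\epsilon)\quad\text{for all }t\in[1/2,2].$$
By Theorem III.2, the same ratio is at least $(4-O(\epsilon))\delta$ for $t<1/2$, and at least $1/4-O(\epsilon)$ for $t>2$. Both values exceed $D^*$.

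Thus every scaling of the fixed design has distortion at least $(D^*-O(\epsilon))\|\mathbf x\|^2$ on the deterministic source $\mathbf x$. By Theorem III.3, a learned design attains $(1+o(1))\|\mathbf x\|^2/(4^R+1)$. Letting $\epsilon\to0$ completes the proof. ∎

### F. Proof of Proposition III.6

We use the standard device of passing to a random sublattice, as is also done in [13]. Let $m=|\mathcal L_\gamma|$, and choose a prime $p\in(m,2m]$. No nonzero codeword $\boldsymbol\lambda$ lies in $p\mathcal L$, since otherwise $\boldsymbol\lambda/p,2\boldsymbol\lambda/p,\dots,\boldsymbol\lambda$ would be $p$ distinct codewords.

A uniformly random homomorphism $\mathcal L\to\mathbb Z/p\mathbb Z$ therefore vanishes on each nonzero codeword with probability $1/p$. Hence some kernel, of index at most $2m$, has no nonzero vector in $B_\gamma$. If $\Delta_L$ denotes the largest lattice packing density, then
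$$\mathrm{vol}(B_{\gamma/2})\le2m\,\Delta_L\det\mathcal L .$$
When $\Delta_L=2^{-L+o(L)}$, this gives $r^2\ge(1-o(1))\delta\gamma^2$ at every rate. Theorem III.2 follows because $\mu\ge r$. Theorem III.4 follows from (11) and (14), whose derivations hold for all $R>0$.

For the second statement, take $\gamma$ just below the minimum distance of $\mathcal L$. This is a rate-$R$ design for every $R>0$. If (4) holds at all rates, the minimum distance is at most $(1+o(1))\mu$. The minimum distance is twice the packing radius, and $\mu$ is at most the covering radius. ∎
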